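\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\LS}{\widehat{\mathcal{L}}_{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\om}{{\boldsymbol{\omega}}}
\newcommand{\de}{{\boldsymbol{\delta}}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\mb}{\mathbf{m}}

\title{The PAC-Bayesian $f$-Divergence Bound for Kernel Fourier Features:\\
An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We return to the $f$-divergence bound of \citet{letarte-19} on the alignment
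loss of a learned Fourier kernel. As printed, this theorem is false: its rate
is impossible for divergences of order $\mu>2$, and its constant can fail with
three classes. We prove a corrected theorem by a short argument that looks only
at the positive part of the generalization gap and treats all orders at once.
For $1<\mu\le2$, it gives the printed bound with its exact constant, both for
binary labels at every confidence level and for arbitrary labels at every
confidence level of at least $8/9$. Elsewhere in this range it loses a factor of
at most $1.22$. For $\mu>2$, it gives the best possible rate $n^{-1/2}$. With
binary labels, the whole proof consists of H\"older's inequality, Markov's
inequality and the expansion of a square.
\end{abstract}

\section{INTRODUCTION}

A normalized shift-invariant kernel is an average of cosines, a fact that
underlies the random Fourier features of \citet{rahimi-07}. Choosing such a
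kernel therefore amounts to choosing a distribution of frequencies, and this
choice can be made from data. \citet{sinha-16} do so by maximizing the agreement
between kernel and labels within an $f$-divergence ball around an initial
distribution. \citet{letarte-19} read the initial distribution as a PAC-Bayesian
prior. Their main new result, Theorem~4 of their paper, supports this method by
a generalization bound in terms of the same divergences.

The obstacle to such a bound is that the empirical loss is an average over pairs
of examples, which are dependent. The published proof, the only one we know of,
bounds the variance of this average through bounded differences and the
Efron--Stein inequality. It converts the variance into a moment of order $\mu$,
by separate arguments for $\mu\le2$ and $\mu>2$, and inserts that moment in a
theorem of \citet{alquier-18}. The first and last of these steps contain errors,
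which reach the statement itself. So the theorem cannot be proved verbatim, and
mending the steps one by one doubles the complexity term in the central case
$\mu=2$.

Our starting point is that a one-sided bound needs only a one-sided moment. All
orders $\mu$ are controlled by a single random variable, the prior mean square
of the \emph{positive part} of the gap. For binary labels, its expectation is
bounded by a direct computation with unit vectors in the plane, with no
concentration inequality. For arbitrary labels, H\"older's inequality reduces
the question to a single pair of examples. Neither route uses the Efron--Stein
inequality, bounded differences, an earlier PAC-Bayesian theorem or a case
distinction on $\mu$. Both reach the printed constant, which a bound on the
variance alone does not give.

Section~\ref{sec:setting} fixes the notation and quotes the published claim.
Section~\ref{sec:bounds} proves \emph{(i)} the corrected $f$-divergence bound
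and \emph{(ii)} as a by-product, the Kullback--Leibler bounds that
\citeauthor{letarte-19} give for the same loss. Section~\ref{sec:counter} shows
by examples that the statement had to be corrected.

\section{KERNEL ALIGNMENT WITH FOURIER FEATURES}
\label{sec:setting}

\paragraph{Problem setting.}
Let $Y$ be a discrete set of labels, $\Dcal$ a distribution on $\R^d\times Y$,
and $S=\{(\xb_i,y_i)\}_{i=1}^n\sim\Dcal^n$ with $n\ge2$. A frequency
$\om\in\R^d$ gives the hypothesis $h_\om(\de)=\cos(\om\cdot\de)$, and a
distribution $q$ of frequencies gives the kernel $k_q=\E_{\om\sim q}h_\om$. Put
$\lambda_{ij}=1$ if $y_i=y_j$, and $\lambda_{ij}=-1$ otherwise. The empirical
and true \emph{alignment losses} of a kernel $k$ are
\[
\LS(k)=\frac{2}{n(n-1)}\sum_{i<j}\frac{1-\lambda_{ij}\,k(\xb_i-\xb_j)}{2}\,,
\qquad
\LD(k)=\E_{S\sim\Dcal^n}\LS(k)\,.
\]
A \emph{prior} is any distribution $p$ on $\R^d$ that does not depend on $S$.
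For $\mu>1$, the $f$-divergence associated with $f(x)=x^\mu-1$ is
\[
D_\mu(q\|p)=\E_{\om\sim p}\Big(\frac{dq}{dp}(\om)\Big)^{\mu}-1\,.
\]
Divergences are infinite when $q$ has no density with respect to $p$, and there
is then nothing to prove.

\paragraph{The published bound.}
\citet[Theorem~4]{letarte-19} claim that, for each $\mu>1$, with probability at
least $1-\varepsilon$, every $q$ satisfies
\begin{equation}\label{eq:published}
\LD(k_q)\le\LS(k_q)+\big(D_\mu(q\|p)+1\big)^{\frac1\mu}
\Big(\frac1\varepsilon\Big)^{1-\frac1\mu}\times
\begin{cases}
\big(\frac1{2\sqrt n}\big)^{\mu-1}&\text{if }1<\mu\le2,\\[1mm]
\big(\frac1{4n}\big)^{1-\frac1\mu}&\text{if }\mu>2.
\end{cases}
\end{equation}

\paragraph{The gap.}
We write $G_\om=\LD(h_\om)-\LS(h_\om)$. For fixed $\om$, this is a centered
function of $S$ with values in $[-1,1]$. The losses are affine in the kernel, so
$\LD(k_q)-\LS(k_q)=\E_{\om\sim q}G_\om$. Below, $x_+=\max\{x,0\}$, and an
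expectation without subscript is over $S$.

\section{SECOND ORDER BOUNDS FROM ONE-SIDED MOMENTS}
\label{sec:bounds}

\subsection{The Bound for $f$-Divergences}

The next theorem is the corrected form of Equation~\eqref{eq:published}. Its
proof follows the H\"older--Markov scheme of \citet{begin-16} and
\citet{alquier-18}, with the positive part of the gap in place of its absolute
value. The moments it needs are computed in the two following subsections, which
are independent of each other.

\begin{thm}\label{thm:main}
Let $p$ be a prior and $\varepsilon\in(0,1)$. Set $c=4$ if $|Y|=2$ or
$\varepsilon\le\frac19$, and $c=e$ otherwise. With probability at least
$1-\varepsilon$, simultaneously for all $\mu>1$ and all $q$,
\[
\LD(k_q)\le\LS(k_q)+\big(D_\mu(q\|p)+1\big)^{\frac1\mu}
\Big(\frac1{c\,n\,\varepsilon}\Big)^{\min\{\frac12,\,1-\frac1\mu\}}.
\]
\end{thm}

\begin{proof}
Let $W=\E_{\om\sim p}(G_\om)_+^2$ and $r=\max\{2,\frac{\mu}{\mu-1}\}$. Since
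$\frac1\mu+\frac1r\le1$ and $(G_\om)_+^r\le(G_\om)_+^2$, H\"older's inequality
for the probability measure $p$ gives
\[
\E_{\om\sim q}G_\om
\le\Big\|\frac{dq}{dp}\Big\|_{L^\mu(p)}\,\big\|G_+\big\|_{L^r(p)}
\le\big(D_\mu(q\|p)+1\big)^{\frac1\mu}\,W^{\frac1r}.
\]
As $W$ involves neither $q$ nor $\mu$, it suffices to show that
$\Pr\big(W>\frac1{cn\varepsilon}\big)\le\varepsilon$.

We have $\E W\le\frac1{4n}$ for binary labels (Lemma~\ref{lem:binary}), and
$\E W\le\frac1{en}$ for any labels (Lemma~\ref{lem:multi} with $a=1$). Markov's
inequality thus settles the cases $|Y|=2$ and $c=e$. Finally,
$\E W^2\le\E_{\om\sim p}\E\,(G_\om)_+^4\le\big(\frac2{en}\big)^2$ by
Lemma~\ref{lem:multi} with $a=2$. For $\varepsilon\le\frac19$, Markov's
inequality therefore gives
$\Pr\big(W>\frac1{4n\varepsilon}\big)\le(8\varepsilon/e)^2\le9\varepsilon^2
\le\varepsilon$.
\end{proof}

In particular, we recover the first case of the published bound with no change
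in its constant.

\begin{cor}\label{cor:published}
Let $1<\mu\le2$. Suppose that $|Y|=2$, or that $\varepsilon\le\frac19$, or that
$(4n)^{1-\mu/2}\ge4/e$. Then, with probability at least $1-\varepsilon$,
Equation~\eqref{eq:published} holds for all $q$. Without any of these
assumptions, it holds once its complexity term is multiplied by
$2/\sqrt e<1.22$.
\end{cor}

\begin{proof}
The complexity term of Theorem~\ref{thm:main} equals that of
Equation~\eqref{eq:published} multiplied by
$\big(\frac4c\,(4n)^{\mu/2-1}\big)^{1-1/\mu}$. This factor is at most $1$ under
each assumption, and it is always at most $\sqrt{4/e}$.
\end{proof}

The third assumption is met for every $n\ge2$ when $\mu\le\frac85$, and for all
large $n$ when $\mu<2$. For $\mu<2$, Theorem~\ref{thm:main} also decreases
faster in $n$ than the published bound. For $\mu=2$ and $c=4$, it reads
\[
\LD(k_q)\le\LS(k_q)+\sqrt{\frac{\chi^2(q\|p)+1}{4\,n\,\varepsilon}}\,,
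\]
where $\chi^2=D_2$. This is Corollary~5 of \citet{letarte-19}, a counterpart for
pairs of the chi-square bounds of \citet{honorio-14} and \citet{begin-16}.

\subsection{Binary Classification}

With two classes, the loss of a pair is an affine function of the scalar product
of two unit vectors. \citet{sinha-16} and \citet{letarte-19} use this structure
to evaluate the empirical loss quickly. Here it replaces the concentration
argument.

\begin{lem}\label{lem:binary}
If $|Y|=2$, then $\E\,(G_\om)_+^2\le\frac1{4n}$ for every $\om$.
\end{lem}

\begin{proof}
Take $Y=\{-1,1\}$ and
$\ub_i=y_i\big(\cos(\om\cdot\xb_i),\,\sin(\om\cdot\xb_i)\big)$, so that
$\|\ub_i\|=1$ and $\lambda_{ij}h_\om(\xb_i-\xb_j)=\ub_i\cdot\ub_j$. Let
$\mb=\E\ub_i$, $\vb_i=\ub_i-\mb$ and $s=\E\|\vb_i\|^2=1-\|\mb\|^2$. Then
$X=2G_\om$ satisfies
\begin{equation}\label{eq:expand}
X=\frac2{n(n-1)}\sum_{i<j}\ub_i\cdot\ub_j-\|\mb\|^2
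 =\frac2n\sum_i\mb\cdot\vb_i+\frac2{n(n-1)}\sum_{i<j}\vb_i\cdot\vb_j\,.
\end{equation}
Square the right-hand side. Each cross term is linear in one of the independent
centered vectors $\vb_i$, so it has mean zero. Bounding each remaining scalar
product by the product of the norms,
\[
\E X^2\le\frac{4s(1-s)}n+\frac{2s^2}{n(n-1)}
=\frac{n-(n-2)(1-2s)^2-2(1-s)^2}{n(n-1)}\le\frac1{n-1}\,.
\]
The first expression in Equation~\eqref{eq:expand} shows that $X\le1$, that is,
$nX\le(n-1)X+1$. As $\E X=0$,
\[
n^2\,\E X_+^2\le\E\big((n-1)X+1\big)^2=(n-1)^2\,\E X^2+1\le n\,.\qedhere
\]
\end{proof}

Equation~\eqref{eq:expand} is an instance of the decomposition of
\citet{hoeffding-48}. Shifting before squaring is the device behind Cantelli's
inequality; see \citet{bentkus-04} for general results on the positive part of
variables bounded from above.

\subsection{Any Number of Classes}

For an arbitrary label set, we use only that the loss of a pair lies in $[0,1]$.
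We need the lemma of \citet{hoeffding-63} for one random variable: if
$V\in[0,1]$, then $\E e^{\tau(\E V-V)}\le e^{\tau^2/8}$ for all real
$\tau$.\footnote{The logarithm of the left-hand side and its derivative vanish
at $\tau=0$. Its second derivative is the variance of $V$ under a tilted
distribution on $[0,1]$, hence at most $\frac14$.}

\begin{lem}\label{lem:multi}
For every $\om$ and all $t,a>0$, we have $\E e^{tG_\om}\le e^{t^2/(4n)}$ and
$\E\,(G_\om)_+^{2a}\le\big(\frac a{en}\big)^a$.
\end{lem}

\begin{proof}
Let $\ell_{ij}=\frac12\big(1-\lambda_{ij}h_\om(\xb_i-\xb_j)\big)$ and
$F_{ij}=\exp\big(\frac{2t}n(\E\ell_{ij}-\ell_{ij})\big)$, so that
$e^{tG_\om}=\prod_{i<j}F_{ij}^{1/(n-1)}$. Integrate this product over one
example. Exactly $n-1$ factors carry its index. By H\"older's inequality with
$n-1$ equal exponents, the result is at most the same product with each of these
$F_{ij}$ replaced by its integral over that example. The new factor of index
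$ij$ still depends on no example other than $i$ and $j$, so the step can be
repeated. After all $n$ examples,
\[
\E e^{tG_\om}\le\prod_{i<j}\big(\E F_{ij}\big)^{\frac1{n-1}}
=\big(\E F_{12}\big)^{\frac n2}\le e^{t^2/(4n)},
\]
by Hoeffding's lemma with $\tau=2t/n$. For the second claim, apply
$x_+\le e^{x-1}$ to $x=\sqrt{n/a}\,G_\om$:
\[
\Big(\frac na\Big)^{a}\,\E\,(G_\om)_+^{2a}
\le e^{-2a}\,\E e^{2\sqrt{an}\,G_\om}\le e^{-a}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:multi} is not
new. The repeated use of H\"older's inequality is due to \citet{finner-92}.
\citet[Lemma~4 and Section~4.4]{wang-17} use the same product inequality to
replace $\lfloor n/2\rfloor$ by $n/2$ in Hoeffding's bound for U-statistics, and
\citet{ai-26} extend this to sampling without replacement. The passage from
exponential moments to powers is standard.

\subsection{The $\KL$-Bound}

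The usual change of measure turns Lemma~\ref{lem:multi} into a bound involving
$\KL(q\|p)=\E_{\om\sim q}\ln\frac{dq}{dp}(\om)$.

\begin{prop}\label{prop:kl}
Let $p$ be a prior, $t>0$ and $\varepsilon\in(0,1)$. With probability at least
$1-\varepsilon$, for all $q$,
\[
\LD(k_q)\le\LS(k_q)
+\frac1t\Big(\KL(q\|p)+\frac{t^2}{4n}+\ln\frac1\varepsilon\Big).
\]
\end{prop}

\begin{proof}
By Jensen's inequality,
\[
t\E_{\om\sim q}G_\om-\KL(q\|p)
=\E_{\om\sim q}\ln\frac{e^{tG_\om}}{(dq/dp)(\om)}
\le\ln\E_{\om\sim p}e^{tG_\om}.
\]
By Lemma~\ref{lem:multi} and Markov's inequality, the last expectation exceeds
$e^{t^2/(4n)}/\varepsilon$ with probability at most $\varepsilon$.
\end{proof}

This implies both Corollary~2 and Theorem~3 of \citet{letarte-19}. The latter,
which they take from \citet{lever-13}, has $\frac{t^2}{2n}$ in place of
$\frac{t^2}{4n}$. Closely related bounds for pairs, based on
$\lfloor n/2\rfloor$ independent blocks, appear in \citet{ralaivola-10}.

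\section{COUNTEREXAMPLES}
\label{sec:counter}

Theorem~\ref{thm:main} is weaker than Equation~\eqref{eq:published} in two
places: the exponent for $\mu>2$, and the constant for more than two classes
when $\varepsilon>\frac19$. The published statement fails in both.

\begin{prop}\label{prop:counter}
Let $p$ be any prior. In each of the following cases, there is a distribution
$\Dcal$ for which Equation~\eqref{eq:published} fails at $q=p$ with probability
greater than $\varepsilon$:
\begin{itemize}
\item[(i)] $\mu>2$, $|Y|=2$, $\varepsilon<\frac12$, and all sufficiently
large $n$;
\item[(ii)] $\mu=2$, $|Y|=3$, $\varepsilon=0.3$, and $n=2$.
\end{itemize}
\end{prop}

\begin{proof}
Let every input be $\mathbf 0$. The loss of a pair is then $1$ if its labels
differ and $0$ otherwise, so $G_\om=G$ does not depend on $\om$. Also,
$D_\mu(p\|p)=0$.

\emph{(i)} Let $y=1$ with probability $\frac34$, and $y=-1$ otherwise.
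Equation~\eqref{eq:expand} gives $G=\frac1{2n}\sum_i(y_i-\frac12)+R$ with
$\E R^2=O(n^{-2})$. By the central limit theorem, $\sqrt n\,G$ converges in
distribution to $\mathcal N(0,\frac3{16})$. The complexity term
$(4n\varepsilon)^{-(1-1/\mu)}$ is $o(n^{-1/2})$, so the probability that $G$
exceeds it tends to $\frac12>\varepsilon$.

\emph{(ii)} Let the three labels be equally likely. With probability
$\frac13>\varepsilon$, the two examples share a label, and then $G=\frac23$. The
complexity term is $1/\sqrt{2.4}<0.65$.
\end{proof}

\paragraph{Sharpness.}
Example \emph{(i)} rules out every rate faster than $n^{-1/2}$. Now repeat
example \emph{(ii)} with $K$ equally likely labels, so that $G=1-\frac1K$ with
probability $\frac1K$. For the inequality of Theorem~\ref{thm:main} to hold with
a constant $c$ at a level $\varepsilon<\frac1K$, we need
$2c\,\varepsilon\,(1-\frac1K)^2\le1$. Let $\varepsilon$ increase to $\frac1K$.
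The case $K=2$ shows that $c=4$ is the best constant valid for all $n$ with
binary labels. The case $K=3$ shows that $e$ cannot be replaced by anything
above $\frac{27}8$. The case $K=5$ shows that the threshold $\frac19$ cannot be
raised to $\frac15$.

\paragraph{Where the published proof breaks.}
First, Theorem~1 of \citet{alquier-18} pairs $D_\mu$ with the moment of
conjugate order $\frac\mu{\mu-1}$, whereas \citet{letarte-19} apply it with the
moment of order $\mu$. This is the origin of the impossible rate. Second, their
Lemma~6 asserts that $\LS(h_\om)$ has variance at most $\frac1{4n}$, on the
grounds that one example moves it by at most $\frac1n$. An example belongs to a
fraction $\frac2n$ of the pairs, and with that value their argument gives the
variance bound $\frac1n$, which corresponds to $c=1$. The lemma itself is false:
for $K=n=2$ above, the variance is $\frac14=\frac1{2n}$.
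Lemma~\ref{lem:binary} shows that, for binary labels, the value $\frac1{4n}$
becomes correct once the negative part of the gap is discarded.

\section{CONCLUSION \& PERSPECTIVES}

One event, on which the positive part of the gap is small in $L^2(p)$, yields
the $f$-divergence bounds of all orders for the alignment loss. The
interpretation that \citet{letarte-19} give of the method of \citet{sinha-16}
survives the correction. With binary labels and $\mu\ge2$, with probability at
least $1-\varepsilon$, every $q$ in the ball $D_\mu(q\|p)\le\rho$ has a gap of
at most $(1+\rho)^{1/\mu}/\sqrt{4n\varepsilon}$.

Two questions remain for more than two classes and $\varepsilon>\frac19$. We
have located the best constant valid for all $n$ only between $e$ and
$\frac{27}8$. We have also not determined for which $n>2$ the printed constant
holds there, when $\mu$ is too close to $2$ for
Corollary~\ref{cor:published} to give it.

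\end{document}
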